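# THE SHARP DEMICONTRACTIVE CONSTANT FOR A COMMON SOLUTION ALGORITHM IN HADAMARD MANIFOLDS OF CURVATURE AT MOST −1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Wang, Zhao and Tang approximated common solutions of minimization problems and $k$-demicontractive fixed point problems under the condition $k\le\delta<1$, where $\delta$ is a relaxation parameter. We find the best possible replacement for this condition when the curvature is at most $-1$ and the mappings are demiclosed and have bounded displacement. The new bound depends on the circumradius of the solution set. If the solution is not unique, it exceeds $\delta$, and it exceeds $1$ for $\delta$ near $1$. For $k=1$, vanishing nonsummable steps give convergence even if the solution is unique. Under the same curvature bound, we also determine the exact dimension-free deterministic complexity of finding approximate fixed points of hemicontractive mappings of linear growth.

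**Keywords.** Circumradius; Demicontractive mapping; Hadamard manifold; Hemicontractive mapping; Mann iteration; Proximal point algorithm.

## 1. Introduction

In 1977, Hicks and Kubicek [9] and Măruşter [14] studied the Mann iteration for $k$-demicontractive mappings, $k<1$, in Hilbert spaces. The hemicontractive case $k=1$ is different. Ishikawa [10] used two steps to treat Lipschitz pseudocontractions on compact convex sets, and Chidume and Mutangadura [5] showed that the Mann iteration can fail for them, even on a Euclidean disk.

In 2002, Ferreira and Oliveira [8] carried the proximal point algorithm over to Hadamard manifolds. In 2010, Li et al. [13] did the same for the Mann iteration of nonexpansive mappings. Later, Kim [11] studied Ishikawa-type schemes under Lipschitz conditions in CAT(0) spaces, and Chang et al. [3] treated quasi-pseudo-contractive mappings in Hadamard manifolds.

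In 2022, Chang et al. [4] combined resolvents of convex functions $f_i$ with the relaxations $K_ix=\exp_x((1-\delta)\exp_x^{-1}T_ix)$ of $k$-demicontractive mappings $T_i$ in order to find a point of
$$\Omega=\bigcap_{i=1}^m\arg\min_C f_i\ \cap\ \bigcap_{i=1}^m Fix(T_i).$$
They assumed $k\le\delta<1$, as one does in a Hilbert space.

All these results allow the space to be flat. In convex minimization, negative curvature is known to increase the complexity [6], although it helps for horospherically convex functions [7, Section 5]. This suggests the following question: *how large can $k$ be in the algorithm of [4] when the manifold is negatively curved?*

Suppose that the curvature is at most $-1$, that the $T_i$ are demiclosed with $d(x,T_ix)\le B$, and that $\Omega$ has circumradius $r$. We prove that the answer is
$$k\le\Theta(r,B,\delta):=\frac{G_r\left(\frac{1+\delta}{2}B\right)-G_r\left(\frac{1-\delta}{2}B\right)}{B^2},\qquad G_r(s):=\operatorname{arccosh}^2(\cosh r\cosh s).\tag{1.1}$$
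The algorithm converges under (1.1), and for every larger $k$ it can cycle in the hyperbolic plane (Theorems 3.2 and 3.3). For example, $\Theta(0,B,\delta)=\delta$, while $\Theta(1,1,0.9)\approx1.16$. Thus curvature enlarges the admissible range exactly when the solution is not unique.

Two further results concern $k=1$ and allow a unique solution. Under the assumptions above, the algorithm converges if $\delta$ is replaced by $\delta_n\to1$ with $\sum(1-\delta_n)=\infty$ (Theorem 3.6). For one mapping with $d(x,Tx)\le L\,d(x,p)$, where $p$ is a fixed point in a known ball, an explicit Mann iteration is exactly optimal among deterministic methods, in the worst case over all dimensions. It needs asymptotically $36L^2\varepsilon^{-4}$ steps to make the residual smaller than $\varepsilon$ (Theorem 3.7). In Euclidean spaces this problem has no dimension-free bound.

## 2. Preliminaries

Throughout, $M$ is a finite dimensional Hadamard manifold with sectional curvature at most $-1$, and $C\subset M$ is nonempty, closed and geodesic convex. We write
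$$x\#_ty=\exp_x(t\exp_x^{-1}y),\qquad \operatorname{rad}(\Omega)=\inf_{x\in M}\sup_{p\in\Omega}d(x,p).$$
The hyperbolic space of curvature $-1$ is denoted by $\mathbb H^n$. In it, $G_r(s)$ is the squared hypotenuse of a right triangle with legs $r$ and $|s|$.

The first two lemmas are standard.

**Lemma 2.1.** (see [2]) *Let $x,y,p\in M$, $b=d(x,y)$, $t\in[0,1]$ and $F=\cosh d(\cdot,p)$. Then*
$$d^2(x\#_ty,p)\le(1-t)d^2(x,p)+td^2(y,p)-t(1-t)b^2,\tag{2.1}$$
$$F(x\#_ty)\sinh b\le F(x)\sinh((1-t)b)+F(y)\sinh(tb),\tag{2.2}$$
$$F(x\#_ty)\le(1-t)F(x)+tF(y)-\tfrac12t(1-t)b^2.\tag{2.3}$$
*In $\mathbb H^n$, (2.2) is an equality.*

Inequalities (2.2) and (2.3) follow from $F''\ge F\ge1$ along unit speed geodesics. They also hold for convex combinations of such functions $F$.

**Lemma 2.2.** [1, Section 2.2] *Let $f:C\to(-\infty,\infty]$ be proper, geodesic convex and lower semi-continuous, and let $\lambda>0$. The resolvent $J^f_\lambda x=\arg\min_{y\in C}[f(y)+\frac1{2\lambda}d^2(y,x)]$ is well defined, and for $x\in C$ and every minimizer $p$ of $f$,*
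$$d^2(J^f_\lambda x,x)+2\lambda\big(f(J^f_\lambda x)-f(p)\big)\le d^2(x,p)-d^2(J^f_\lambda x,p).$$

**Definition 2.3.** Let $k\ge0$. A mapping $T:C\to C$ with $Fix(T)\neq\emptyset$ is called

(1) *$k$-demicontractive* if $d^2(Tx,p)\le d^2(x,p)+kd^2(x,Tx)$ for all $x\in C$ and $p\in Fix(T)$;

(2) *hemicontractive* if it is $1$-demicontractive;

(3) *demiclosed at zero* if $x_n\to x$ and $d(x_n,Tx_n)\to0$ imply $Tx=x$.

**Remark 2.4.** Let $k\le1$ and $d^2(y,p)\le d^2(x,p)+kd^2(x,y)$. Then the same inequality holds with $y$ replaced by $x\#_ty$, $t\in[0,1]$. This follows from (2.1), because $tk-t(1-t)\le kt^2$.

**Lemma 2.5.** *For $r\ge0$, $B>0$ and $\delta\in(0,1]$, the function $\Theta$ is continuous, strictly increasing in $r$ and nonincreasing in $B$. Moreover,*
$$\Theta(0,B,\delta)=\delta,\qquad\lim_{B\to0}\Theta=\delta\, r\coth r,\qquad\lim_{B\to\infty}\Theta=\delta,\qquad\lim_{r\to\infty}\Theta=\infty,$$
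*where $r\coth r=1$ for $r=0$.*

*Proof.* Put $\zeta(s)=s\coth s=1+\sum_{j\ge1}2s^2/(s^2+j^2\pi^2)$. The function
$$\frac{\zeta'(s)}s=\sum_{j\ge1}\frac{4j^2\pi^2}{(s^2+j^2\pi^2)^2}$$
is positive and decreasing for $s>0$. Let $R=\sqrt{G_r(s)}$ and $w_r(s)=\zeta(R)/\zeta(s)$. Then $\max\{r,s\}\le R\le r+s$ and $\partial R/\partial s=\coth R\tanh s$. Hence $G_r'(s)=2sw_r(s)$, and
$$\Theta(r,B,\delta)=\int_{(1-\delta)/2}^{(1+\delta)/2}2\sigma\,w_r(B\sigma)\,d\sigma .$$
The function $w_r(s)$ is strictly increasing in $r$, and
$$(\log w_r)'(s)=\tanh s\left(\frac{\zeta'(R)}R-\frac{\zeta'(s)}s\right)\le0 .$$
Finally, $w_0=1$, $w_r(0)=\zeta(r)$, $w_r(s)\to1$ as $s\to\infty$, and $w_r(s)\ge\zeta(r)/\zeta(B)$ for $s\le B$. All the assertions follow. □

For $k>\delta$, the mapping $K_i$ need not be quasinonexpansive. We therefore replace the distance to one solution by an average over several solutions. Averages of hyperbolic cosines are a familiar tool in CAT($-1$) spaces; compare the balanced mappings of [12].

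**Lemma 2.6.** *Let $\Omega\subset M$ be nonempty and closed, and let $r\in[0,\infty)$ satisfy $r\le\operatorname{rad}(\Omega)$. There are finitely many points $p_j\in\Omega$ and weights $\mu_j>0$ with $\sum\mu_j=1$ such that*
$$F(x):=\sum_j\mu_j\cosh d(x,p_j)\ge\cosh r,\qquad\forall x\in M.\tag{2.4}$$

*Proof.* The case $r=0$ is trivial. If $\Omega$ is unbounded, replace it by two of its points at distance at least $2r$. We may thus assume that $\Omega$ is compact, with circumcenter $o$ and circumradius $\rho\ge r>0$.

The convex hull of the compact set $Z=\{\exp_o^{-1}p:p\in\Omega,\ d(o,p)=\rho\}$ contains $0$. Otherwise some vector has positive inner product with every element of $Z$. By the first variation formula and compactness, a small move of $o$ in that direction would decrease $\max_{p\in\Omega}d(o,p)$.

So $\sum\mu_j\exp_o^{-1}p_j=0$ for suitable weights and points with $d(o,p_j)=\rho$. This gives $\nabla F(o)=0$. Since $F$ is convex, $F\ge F(o)=\cosh\rho$. □

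The next lemma is the key to the paper.

**Lemma 2.7.** *Let $F$ be as in (2.4), $\delta\in(0,1)$ and $0\le k\le\Theta(r,B,\delta)$. Suppose that $b=d(x,y)\le B$ and $d^2(y,p_j)\le d^2(x,p_j)+kb^2$ for all $j$. Then $F(x\#_{1-\delta}y)\le F(x)$.*

*Proof.* We may assume $b>0$. Put $\Phi(s)=\cosh\sqrt s$ and $U=\Phi^{-1}\circ F$. The function
$$\Phi'(s)=\frac{\sinh\sqrt s}{2\sqrt s}=\frac12\prod_{j\ge1}\Big(1+\frac s{j^2\pi^2}\Big)$$
is log-concave on $[0,\infty)$, so $\Phi'(s+kb^2)/\Phi'(s)$ is nonincreasing. Therefore $\psi(X)=\Phi(\Phi^{-1}(X)+kb^2)$ is concave on $[1,\infty)$. By Jensen's inequality,
$$F(y)\le\sum_j\mu_j\psi(\cosh d(x,p_j))\le\psi(F(x)),$$
that is,
$$U(y)\le U(x)+kb^2.\tag{2.5}$$

Let $g(s)=F(x\#_{s/b}y)$ and $\ell=(1-\delta)b$. Suppose, to the contrary, that $g(\ell)>g(0)$. By (2.4) and (2.2),
$$\cosh r\le g(\ell/2)\le\frac{g(0)+g(\ell)}{2\cosh(\ell/2)}\le\frac{g(\ell)}{\cosh(\ell/2)}.$$
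Hence the last quotient equals $\cosh\rho$ for some $\rho\ge r$. The function $h(s)=\cosh\rho\cosh(s-\ell/2)$ satisfies $h(0)=h(\ell)=g(\ell)>g(0)$. By (2.2) again,
$$h(0)\sinh(b-\ell)+h(b)\sinh\ell=h(\ell)\sinh b\le g(0)\sinh(b-\ell)+g(b)\sinh\ell .$$
Thus $g(b)\ge h(b)$. Together with $g(0)<h(0)$ and Lemma 2.5, this yields
$$U(y)-U(x)>G_\rho(b-\ell/2)-G_\rho(\ell/2)=b^2\Theta(\rho,b,\delta)\ge kb^2,$$
which contradicts (2.5). □

The last lemma is used for $k=1$.

**Lemma 2.8.** *Let $E(s,b)=\cosh s\cosh b-\cosh\sqrt{s^2+b^2}$.*

*(1) We have $E(s,b)\ge\frac13b^2(\cosh s-1)$. Also $E(s,b)=s^2b^2Q(s,b)$, where $Q$ is continuous and $Q\ge Q(0,0)=\frac16$.*

*(2) If $d(x,p)\le s$, $d(x,y)=b>0$, $d^2(y,p)\le s^2+b^2$ and $0\le\ell\le b$, then*
$$\cosh d(x\#_{\ell/b}y,p)\le\cosh s\cosh\ell-E(s,b)\frac{\sinh\ell}{\sinh b}.\tag{2.6}$$
*Equality holds in $\mathbb H^2$ when $d(x,p)=s$ and $d^2(y,p)=s^2+b^2$.*

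*Proof.* The coefficient of $s^{2i}b^{2j}$ in $E$ is $\big[\binom{2i+2j}{2i}-\binom{i+j}{i}\big]/(2i+2j)!\ge0$. It vanishes if $ij=0$. For $j=1$ and $i\ge1$ it equals $i/(2i+1)!\ge1/(3\,(2i)!)$. This proves (1). For (2), insert the bounds on $d(x,p)$ and $d(y,p)$ into (2.2) and expand $\sinh(b-\ell)$. □

## 3. Main Results

Up to and including Theorem 3.6, we make the following assumptions for $i=1,\dots,m$.

(1) $f_i:C\to(-\infty,\infty]$ is proper, geodesic convex and lower semi-continuous, and $\lambda_n\ge\lambda>0$.

(2) $T_i:C\to C$ is $k$-demicontractive and demiclosed at zero, and $d(x,T_ix)\le B$ on $C$ for some $B>0$. The last condition is automatic if $C$ is bounded.

(3) $\Omega\ne\emptyset$, $\delta_n\in(0,1)$, and $\beta_n^{(i)}\in[a,1-a]$ for some $a>0$.

Note that $\Omega$ is closed. Put $t_n=1-\delta_n$ and $K_{n,i}x=x\#_{t_n}T_ix$. Starting from any $x_0\in C$, define
$$\begin{cases}u_n=y_n^{(0)}=J^{f_m}_{\lambda_n}\circ\dots\circ J^{f_1}_{\lambda_n}(x_n),\\ y_n^{(i)}=u_n\#_{\beta_n^{(i)}}K_{n,i}y_n^{(i-1)},\quad i=1,\dots,m,\\ x_{n+1}=y_n^{(m)}.\end{cases}\tag{3.1}$$
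For $\delta_n\equiv\delta$ this is the algorithm of [4]. We write $b_{n,i}=d(y_n^{(i-1)},T_iy_n^{(i-1)})$.

**Lemma 3.1.** *Suppose that $\{d(x_n,p)\}$ converges for each $p\in\Omega$ and that $t_nb_{n,i}\to0$ for each $i$. Then $d(y_n^{(i)},x_n)\to0$ for $0\le i\le m$. If, in addition, $\liminf_n\sum_ib_{n,i}^2=0$, then $\{x_n\}$ converges to a point of $\Omega$.*

*Proof.* Since $d(y_n^{(i)},u_n)\le d(y_n^{(i-1)},u_n)+t_nb_{n,i}$, we have $d(y_n^{(i)},u_n)\to0$. Taking $i=m$ shows that $d(u_n,p)$ and $d(x_n,p)$ have the same limit for $p\in\Omega$. Let $z_n^0=x_n$ and $z_n^i=J^{f_i}_{\lambda_n}z_n^{i-1}$. By Lemma 2.2,
$$\sum_{i=1}^m\Big[d^2(z_n^i,z_n^{i-1})+2\lambda\big(f_i(z_n^i)-\min_Cf_i\big)\Big]\le d^2(x_n,p)-d^2(u_n,p)\to0.$$
Thus $d(z_n^i,x_n)\to0$, which gives the first assertion. By lower semi-continuity, every cluster point of $\{x_n\}$ minimizes every $f_i$.

Under the additional hypothesis, choose a subsequence along which all $b_{n,i}\to0$ and $x_n\to x^*$. Along it $y_n^{(i-1)}\to x^*$, so $T_ix^*=x^*$ by demiclosedness. Hence $x^*\in\Omega$, and the convergent sequence $\{d(x_n,x^*)\}$ has limit $0$. □

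We can now answer the question of the introduction.

**Theorem 3.2.** *Assume (1)–(3), and let $\delta_n\equiv\delta$. If $k\le\Theta(r,B,\delta)$ for some finite $r$ with $0\le r\le\operatorname{rad}(\Omega)$, then $\sum_{n,i}b_{n,i}^2<\infty$ and $\{x_n\}$ converges to a point of $\Omega$.*

*Proof.* (I) *The residuals are square summable.*

Take $F$ from Lemma 2.6. Lemma 2.2 gives $F(u_n)\le F(x_n)$, and Lemma 2.7 gives $F(K_{n,i}x)\le F(x)$ on $C$. Put $e_{n,0}=0$ and $e_{n,i}=d(u_n,K_{n,i}y_n^{(i-1)})$. By (2.3),
$$F(y_n^{(i)})-F(u_n)\le\beta_n^{(i)}\big(F(y_n^{(i-1)})-F(u_n)\big)-\tfrac12a^2e_{n,i}^2 .$$
Induction on $i$, as in [4], yields
$$F(x_{n+1})\le F(x_n)-\tfrac12a^{m+1}\sum_{i=1}^me_{n,i}^2 .$$
So $\sum_{n,i}e_{n,i}^2<\infty$. The claim follows from
$$(1-\delta)b_{n,i}=d(y_n^{(i-1)},K_{n,i}y_n^{(i-1)})\le e_{n,i-1}+e_{n,i}.$$

(II) *The sequence converges.*

Let $p\in\Omega$. By (2.1), $d^2(K_{n,i}x,p)\le d^2(x,p)+kd^2(x,T_ix)$. Convexity of $d^2(\cdot,p)$ and Lemma 2.2 then give
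$$d^2(x_{n+1},p)\le d^2(x_n,p)+k\sum_{i=1}^mb_{n,i}^2 .$$
By (I), $\{d(x_n,p)\}$ converges, and Lemma 3.1 applies. □

**Theorem 3.3.** *Let $m\ge1$, $r\ge0$, $B>0$, $\delta\in(0,1)$ and $k>\Theta(r,B,\delta)$. There are data satisfying (1)–(3), with $C=M=\mathbb H^2$, $\operatorname{rad}(\Omega)=r$ and $\delta_n\equiv\delta$, for which (3.1) has a nonconstant orbit of period two. If $\Theta(r,B,\delta)<1$, the mappings can be chosen continuous.*

*Proof.* (I) *Construction of a mapping.*

If $\Theta(r,B,\delta)<1$, we may decrease $k$ so that $k\le1$. Choose $\delta'\in(\delta,1)$ with $\Theta(r,B,\delta')<k$. Let $S$ be a segment of length $2r$ with midpoint $o$, and let $P$ be the metric projection onto $S$. On a line through $o$ perpendicular to $S$, let $x_\pm$ be the two points at distance $(1-\delta')B/2$ from $o$.

For $x\notin S$, let $\gamma_x$ be the unit speed ray from $x$ through $Px$. For $x=x_\pm$ and $p\in S$,
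$$d^2(\gamma_x(B),p)-d^2(x,p)=B^2\Theta(d(o,p),B,\delta')<kB^2.\tag{3.2}$$
Let $\chi$ be the indicator function of $\{x_+,x_-\}$. Define $Tx=x$ on $S$, and
$$Tx=\gamma_x\Big(\chi(x)B+(1-\chi(x))\min\{d(x,S),B\}\Big),\qquad x\notin S.$$
Then $\min\{d(x,S),B\}\le d(x,Tx)\le B$. Hence $Fix(T)=S$ and $T$ is demiclosed at zero. If $\chi(x)=0$, then $Tx$ lies between $x$ and $Px$, so $d(Tx,p)\le d(x,p)$ for $p\in S$. Together with (3.2), this shows that $T$ is $k$-demicontractive.

(II) *A continuous version for $k\le1$.*

By compactness of $S$, the left side of (3.2) stays below $kB^2$ for all $p\in S$ and all $x$ in an open neighborhood of $\{x_+,x_-\}$ disjoint from $S$. Replace $\chi$ by a continuous function with values in $[0,1]$, compactly supported in this neighborhood, with $\chi(x_\pm)=1$. Then $T$ is continuous, and by Remark 2.4 it keeps all the properties in (I).

(III) *The orbit.*

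Take $f_i=0$, $T_1=\dots=T_{m-1}=I$, $T_m=T$ and $\beta_n^{(i)}=(1-\delta')/(1-\delta)$. Then $\Omega=S$, and (3.1) becomes $x_{n+1}=x_n\#_{1-\delta'}Tx_n$. This iteration interchanges $x_+$ and $x_-$. □

**Corollary 3.4.** *Assume (1)–(3), and let $\delta_n\equiv\delta$. Then $\{x_n\}$ converges to a point of $\Omega$ in each of the following cases:*

*(i) $k=1$, $\Omega$ has at least two points, and $\delta$ is sufficiently close to $1$;*

*(ii) $\Omega$ is unbounded, and $k\ge0$ and $\delta\in(0,1)$ are arbitrary.*

*Proof.* By Lemma 2.5, $\Theta(r,B,1)>1$ for $r>0$, and $\Theta(r,B,\delta)\to\infty$ as $r\to\infty$. Apply Theorem 3.2. □

**Remark 3.5.** The construction in step (I) above, with $\delta'=\delta$, gives a mapping whose least demicontractive constant is exactly $\Theta(r,B,\delta)$. So Theorem 3.2 covers mappings that are not even hemicontractive. Since $\Theta\to\delta$ as $B\to\infty$, Theorem 3.3 also shows that, for fixed $r$, the condition $k\le\delta$ cannot be improved independently of $B$.

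For $k=1$, a unique solution can be reached by letting $\delta_n$ vary.

**Theorem 3.6.** *Assume (1)–(3) with $k=1$. If $\delta_n\to1$ and $\sum(1-\delta_n)=\infty$, then $\{x_n\}$ converges to a point of $\Omega$.*

*Proof.* (I) *An estimate for one step.*

Fix $p\in\Omega$ and put $V=\cosh d(\cdot,p)-1$. For $x\in C$ and $b=d(x,T_ix)\le B$, Lemma 2.8 with $s=d(x,p)$ and $\ell=t_nb$ gives
$$V(K_{n,i}x)\le V(x)+\frac{\cosh B}2\,t_n^2b^2\,(1+V(x))-\frac B{3\sinh B}\,t_nb^2\,V(x).$$
Since $t_n\to0$, there are constants $c,c'>0$ such that, for all large $n$ and all $x\in C$,
$$V(K_{n,i}x)\le V(x)-c\,t_n\,d^2(x,T_ix)\,\big(V(x)-c't_n\big).\tag{3.3}$$

(II) *The sequence $\{d(x_n,p)\}$ converges.*

Let $\eta>0$. For large $n$ we have $c't_n\le\eta/2$ and $cc'B^2t_n^2\le\eta/2$. Treating the cases $V(x)\ge\eta/2$ and $V(x)<\eta/2$ separately in (3.3), we obtain $V(K_{n,i}x)\le\max\{V(x),\eta\}$. As $V$ is convex and $V(u_n)\le V(x_n)$, it follows that $V(x_{n+1})\le\max\{V(x_n),\eta\}$. Thus $\max\{V(x_n),\eta\}$ converges for every $\eta>0$, and so $V(x_n)$ converges.

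(III) *The sequence $\{x_n\}$ converges.*

If $V(x_n)\to0$, we are done. Otherwise, (II) and the first part of Lemma 3.1 give $\eta>0$ such that $V(y_n^{(i)})-c't_n\ge\eta$ for all $i$ and all large $n$. By (3.3), convexity and induction on $i$,
$$V(x_{n+1})\le V(x_n)-c\,\eta\,a^m\,t_n\sum_{i=1}^mb_{n,i}^2 .$$
Since $\sum t_n=\infty$, we get $\liminf_n\sum_ib_{n,i}^2=0$. Lemma 3.1 completes the proof. □

We turn to the exact cost of the case $k=1$, and drop assumptions (1)–(3). Fix $D,L,\varepsilon>0$ and $x_0\in C$. Let $\mathcal T$ be the class of hemicontractive mappings $T:C\to C$ that have a fixed point $p$ with
$$d(x_0,p)\le D,\qquad d(x,Tx)\le L\,d(x,p)\quad\forall x\in C.$$
A *deterministic method* produces points $\xi_0,\xi_1,\dots$ of $C$, where $\xi_n$ depends on $T$ only through $T\xi_0,\dots,T\xi_{n-1}$.

For $s>0$, consider the triangle in $\mathbb H^2$ with sides $s$, $\varepsilon$ and $\sqrt{s^2+\varepsilon^2}$. Its largest angle $\theta(s)$ is acute, since
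$$\cos\theta(s)=\frac{E(s,\varepsilon)}{\sinh s\sinh\varepsilon}>0 .$$
Define $A_0=D$ and
$$\sinh A_{n+1}=\sinh A_n\sin\theta(A_n),\qquad\tanh\ell_n=\tanh A_n\cos\theta(A_n).$$
For $s=A_n$, the altitude onto the side of length $\varepsilon$ has length $A_{n+1}$, and its foot divides that side into parts $\ell_n$ and $\varepsilon-\ell_n$. Thus $0<\ell_n<\varepsilon$ and
$$G_{A_{n+1}}(\ell_n)=A_n^2,\qquad G_{A_{n+1}}(\varepsilon-\ell_n)=A_n^2+\varepsilon^2.\tag{3.4}$$

**Theorem 3.7.** *The number $N=\min\{n\ge0:LA_n<\varepsilon\}$ is finite, and the following hold.*

*(i) For every $T\in\mathcal T$, the Mann iteration*
$$x_{n+1}=x_n\#_{\ell_n/d(x_n,Tx_n)}Tx_n,$$
*stopped as soon as $d(x_n,Tx_n)<\varepsilon$, stops at an index $n\le N$.*

*(ii) If $C=M=\mathbb H^{2N+1}$, then for every deterministic method there is a continuous $T\in\mathcal T$ such that $d(\xi_n,T\xi_n)=\varepsilon$ for all $n<N$.*

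*(iii) For fixed $D$ and $L$, we have $N\sim36L^2\varepsilon^{-4}$ as $\varepsilon\to0$.*

The proof of (ii) uses the classical resisting oracle technique. Totally geodesic submanifolds of $\mathbb H^n$ were used for such lower bounds by Criscitiello and Boumal [6].

*Proof.* (I) *Finiteness of $N$, and (iii).*

The sequence $\{A_n\}$ decreases. For $\omega_n=1/\sinh^2A_n$ we have
$$\omega_{n+1}-\omega_n=\frac{\cot^2\theta(A_n)}{\sinh^2A_n}=\varepsilon^2W(A_n,\varepsilon),\qquad W(s,\varepsilon)=\left(\frac{s^2\,\varepsilon\,Q(s,\varepsilon)}{\sinh^2s\,\sinh\varepsilon\,\sin\theta(s)}\right)^2 .$$
By Lemma 2.8, $W$ extends to a positive continuous function on $[0,\infty)^2$ with $W(0,0)=1/36$. So the increments of $\omega_n$ have a positive lower bound, and $N$ is finite.

Fix $\sigma>0$ and let $\varepsilon\le\sigma$. Then $A_n\le\sigma$ after $O(\varepsilon^{-2})$ steps, and each of these steps increases $\omega_n$ by $O(\varepsilon^2)$. All later increments equal $\varepsilon^2/36$ up to a relative error that tends to $0$ with $\sigma$. Now $N$ is the first index with $\omega_N>1/\sinh^2(\varepsilon/L)\sim L^2\varepsilon^{-2}$. Letting $\varepsilon\to0$ and then $\sigma\to0$ proves (iii).

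(II) *Proof of (i).*

Suppose that $d(x_n,p)\le A_n$ and $d(x_n,Tx_n)\ge\varepsilon$. Let $y$ be the point at distance $\varepsilon$ from $x_n$ on the segment from $x_n$ to $Tx_n$. By Remark 2.4, $d^2(y,p)\le A_n^2+\varepsilon^2$. Since $x_{n+1}=x_n\#_{\ell_n/\varepsilon}y$, inequality (2.6) and its equality case give $d(x_{n+1},p)\le A_{n+1}$. Hence, if the iteration reaches $x_N$, then $d(x_N,Tx_N)\le LA_N<\varepsilon$.

(III) *Answers to the queries in (ii).*

We construct complete totally geodesic submanifolds $Y_n$ of dimension $2(N-n)+1$ and points $o_n\in Y_n$, starting with $Y_0=M$ and $o_0=x_0$. Let $\Sigma_n$ be the sphere in $Y_n$ with center $o_n$ and radius $A_n$.

Given $\xi_n$ with $n<N$, choose a hyperplane $Y'$ of $Y_n$ through $o_n$ that is orthogonal to $\exp_{o_n}^{-1}\xi_n$. Choose $o_{n+1}\in Y'$ with $d(o_n,o_{n+1})=\ell_n$. Let $Y_{n+1}$ be the hyperplane of $Y'$ through $o_{n+1}$ orthogonal to the segment from $o_n$ to $o_{n+1}$. By (3.4), $\Sigma_{n+1}\subset\Sigma_n$.

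Put $s=d(\xi_n,o_{n+1})\ge\ell_n$. For $q\in Y_{n+1}$, the hyperbolic Pythagorean theorem gives
$$\cosh d(\xi_n,q)=\cosh d(\xi_n,o_n)\cosh\ell_n\cosh d(o_{n+1},q)=\cosh s\,\cosh d(o_{n+1},q).$$
So the line through $\xi_n$ and $o_{n+1}$ is orthogonal to $Y_{n+1}$. Let the answer $\xi_n'$ be the point at distance $\varepsilon$ from $\xi_n$ on the ray from $\xi_n$ through $o_{n+1}$. For every $q\in\Sigma_{n+1}$ we then have $d(\xi_n,q)\ge A_n\ge\varepsilon/L$ and
$$d^2(\xi_n',q)-d^2(\xi_n,q)=G_{A_{n+1}}(\varepsilon-s)-G_{A_{n+1}}(s)\le\varepsilon^2.\tag{3.5}$$
Indeed, the middle expression equals $\varepsilon^2$ at $s=\ell_n$ by (3.4), decreases on $[\ell_n,\varepsilon]$, and is negative for $s>\varepsilon$.

If $\xi_n$ repeats an earlier query, we construct $Y_{n+1}$ in the same way but repeat the earlier answer. The bound in (3.5) persists because the spheres are nested.

(IV) *Extension to a continuous mapping.*

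Choose $p\in\Sigma_N$, so that $d(x_0,p)=D$. For $x\ne p$, let $\nu(x)$ be the unit vector at $x$ pointing to $p$. By the law of cosines, a unit vector $e\in T_xM$ satisfies
$$d^2(\exp_x\varepsilon e,p)\le d^2(x,p)+\varepsilon^2$$
exactly when its angle with $\nu(x)$ is at most $\theta(d(x,p))$. Equivalently, $e$ is a positive multiple of
$$\nu(x)+\tan\theta(d(x,p))\,v,\qquad\text{with } v\perp\nu(x),\ \|v\|\le1.$$
By (3.5), the answers prescribe such a vector $v$ at finitely many points. Using cutoff functions with disjoint supports, extend these vectors to a continuous field $v\perp\nu$ on $M\setminus\{p\}$ with $\|v\|\le1$. Let $e(x)$ be the corresponding unit field, and define
$$Tp=p,\qquad Tx=\exp_x\big(\min\{L\,d(x,p),\varepsilon\}\,e(x)\big)\quad(x\neq p).$$
Then $T$ is continuous and $Fix(T)=\{p\}$. By Remark 2.4, $T\in\mathcal T$. Since $L\,d(\xi_n,p)\ge\varepsilon$, we have $T\xi_n=\xi_n'$ for $n<N$. This proves (ii). □

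**Remark 3.8.** If the curvature is at most $-\kappa<0$, rescaling gives the threshold $\Theta(\sqrt\kappa\,r,\sqrt\kappa\,B,\delta)$ and the complexity $N\sim36L^2\kappa^{-2}\varepsilon^{-4}$.

In Euclidean spaces there is no dimension-free bound when $\varepsilon\le LD$. To see this, take $x_0=0$ and a unit vector $e$, and answer each query $\xi$ by $\xi\pm\varepsilon e$, with $\langle\pm e,\xi\rangle\le0$. After $n$ queries in $\mathbb R^{n+2}$, choose $p$ of norm $D$ orthogonal to $e$ and to all the queries. Setting $Tx=x+\min\{L,1\}(p-x)$ at all other points gives a mapping in $\mathcal T$ with these answers.

## 4. Conclusion

In curvature at most $-1$, and for demiclosed mappings with displacement at most $B$, the condition $k\le\Theta(r,B,\delta)$ is the sharp replacement for $k\le\delta$ in the algorithm of [4]. In the same setting, hemicontractive mappings need no Lipschitz condition: a constant relaxation suffices if the solution is not unique, and vanishing nonsummable steps suffice in general.

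Two questions remain. When $\Theta\ge1$, our counterexample is demiclosed but discontinuous, so continuous mappings may admit a larger threshold. The lower bound of Theorem 3.7 concerns deterministic methods in high dimension, with no prescribed Lipschitz constant, and we do not know whether it holds for randomized methods.
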